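# On the Optimal Sample Complexity of Stochastic Search for the Online Generalized Eigenvalue Problem with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online generalized eigenvalue (GEV) problem, which asks for the leading generalized eigenvector of two $d\times d$ covariance matrices $A$ and $B$ from a stream of Gaussian samples. An algorithm that stores matrices needs only $O(d/\mathsf{gap}^2)$ samples, whatever the condition number $\kappa$ of $B$. In contrast, the known guarantees for stochastic search deteriorate with $\kappa$. We prove that this loss is unavoidable and determine its order. Let $\kappa/\mathsf{gap}$ be at most a small power of $d$. Then every algorithm with $d^{2-\Omega(1)}$ bits of memory needs $\Omega(d\sqrt{\kappa/\mathsf{gap}}\,\log d)$ samples to reach any constant correlation with the solution, even when $A$ is known and commutes with $B$. We also give an inversion-free primal-dual algorithm that stores $O(d)$ numbers and handles all pairs, commutative or not. For $\kappa\ge\mathsf{gap}^{-3}$, it matches the lower bound up to a constant factor.

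## 1 Introduction

Canonical correlation analysis (CCA), Fisher discriminant analysis and related methods lead to the constrained nonconvex problem

$$X^*=\mathop{\rm argmin}_{X\in\mathbb R^d}\ -X^\top AX\quad\text{subject to}\quad X^\top BX=1.\tag{1}$$

Its Lagrangian function is

$$\mathcal L(X,Y)=-X^\top AX+Y(X^\top BX-1).\tag{2}$$

The equilibria of (2) are the generalized eigenpairs, and only the leading one is stable. Chen, Li, Yang, Haupt and Zhao (2018) use this landscape to design a stochastic primal-dual algorithm that sees only samples and never inverts $B$. For commutative $A$ and $B$, they derive an asymptotic sample complexity that grows with the condition number of $B$. They conclude that ill-conditioning makes the problem harder. Later streaming guarantees also depend polynomially on the conditioning (Bhatia et al., 2018; Gao et al., 2019).

However, this dependence has no statistical explanation. Problem (1) is invariant under linear changes of variables, and so is the estimator built from the two sample covariance matrices. That estimator needs quadratic memory, which stochastic search is meant to avoid. This raises the question of how many samples the best algorithm with small memory needs.

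We answer it as follows, where $\mathsf{gap}$ is the gap between the two leading generalized eigenvalues.

- *With $M$ bits and $N$ samples, the squared correlation with $X^*$ is in the worst case at most $(M/d^2)^{1/9}\exp\big(O(\sqrt{\mathsf{gap}/\kappa}\cdot N/d)\big)$, up to a factor polynomial in $\kappa$, $1/\mathsf{gap}$ and $\log d$. The updates may be arbitrary (Theorem 1).*
- *An algorithm that stores a constant number of vectors reaches any fixed accuracy with $O\big(d\log d\,(\sqrt{\kappa/\mathsf{gap}}+\mathsf{gap}^{-2})\big)$ samples. It needs neither commutativity nor a warm start (Theorem 2).*

In the ill-conditioned regime, the optimal sample complexity under subquadratic memory is therefore

$$\Theta\Big(d\sqrt{\kappa/\mathsf{gap}}\,\log d\Big).$$

The factor $\log d$ is the cost of leaving the unstable equilibria. It is paid even for constant accuracy, and it multiplies the cost of conditioning.

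Our results are related to the memory-sample tradeoffs that followed Raz (2016). Dagan, Kur and Shamir (2019) show that finding an approximate null vector of $d-1$ streamed vectors takes quadratic memory, but they do not treat longer streams from a distribution. Sharan, Sidford and Valiant (2019) prove a tradeoff for isotropic regression at high accuracy, sharpened by OpenAI (2026). They also conjecture a polynomial cost of conditioning for regression. For other statistical problems, see Garg et al. (2026) and arXiv:2612.42591. We know of no earlier lower bound for online GEV that grows with $\kappa$ and allows superlinear memory.

Our results are also related to the complexity of eigenvalue problems under exact matrix-vector products. Allen-Zhu and Li (2017) attain the rate $\sqrt{\kappa/\mathsf{gap}}$ in that setting, up to logarithms. Simchowitz, El Alaoui and Recht (2018) and Braverman et al. (2020) prove lower bounds. These do not apply to streams, where an algorithm may store arbitrary nonlinear functions of its samples. Overcoming this difference is the main step of our proof.

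**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_B^2=x^\top Bx$. For a subspace $V$, $P_V$ is its orthogonal projector and $P_V^\perp=I-P_V$. Logarithms and entropies are natural. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Characterization of Online Algorithms

At step $k$, the algorithm receives independent samples $a_k\sim N(0,A)$ and $b_k\sim N(0,B)$.

**Definition 1.** An *$M$-bit algorithm* keeps a state $s_k\in\{0,1\}^M$ and updates it by $s_k=F_k(s_{k-1},a_k,b_k)$. After $N$ steps it returns a nonzero vector $\hat X=F_{\rm out}(s_N)$. The maps are arbitrary measurable functions. They may depend on a random seed, which is not charged to memory.

Let $\beta_1\ge\dots\ge\beta_d$ be the eigenvalues of $\tilde A=B^{-1/2}AB^{-1/2}$.

**Assumption 1.** For known $\kappa\ge1$ and $\mathsf{gap}\in(0,1/2]$,

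$$\kappa^{-1}I\preceq B\preceq I,\qquad 0\preceq A\preceq B,\qquad \beta_1-\beta_2\ge\mathsf{gap}.$$

We measure success by the *overlap*

$$\mathrm{ov}(X)=\frac{(X^\top BX^*)^2}{X^\top BX}\in[0,1].$$

It equals one at the stable equilibria and zero at every unstable equilibrium.

For comparison, suppose both sample covariance matrices are stored and $N\ge Cd$. After whitening by $B$, they are within $C\sqrt{d/N}$ of their means with high probability. The empirical Rayleigh quotient is then uniformly accurate to $C\sqrt{d/N}$, so its maximizer satisfies $1-\mathrm{ov}\le C\sqrt{d/N}/\mathsf{gap}$. Hence $O(d/\mathsf{gap}^2)$ samples give any fixed accuracy, for every $\kappa$.

## 3 Lower Bound for Online GEV

**Theorem 1.** *Let $\kappa\ge128$, $d\ge2$ and $d\le M\le d^2$. For every $M$-bit algorithm using $N\ge1$ samples, there is a pair satisfying Assumption 1, with $A=\kappa^{-1}I$, on which*

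$$\mathbb E\,\mathrm{ov}(\hat X)\le C\,\frac{\kappa^{3/2}\log^2d}{\mathsf{gap}}\Big(\frac M{d^2}\Big)^{1/9}\exp\Big(C\,\frac Nd\sqrt{\frac{\mathsf{gap}}\kappa}\Big).\tag{3}$$

Appendix A.4 derives Theorem 1 from the three lemmas below. The idea is to attach a growing low-dimensional subspace to an arbitrary algorithm. This subspace plays the role of the span of its queries, and we show that its correlation with $X^*$ grows slowly.

### 3.1 A Rotation Invariant Hard Instance

Set

$$p=d+\big\lceil16d\sqrt{\mathsf{gap}/\kappa}\big\rceil,\qquad\gamma=(p-d)/d\le1,\qquad\nu^2=8/\kappa.$$

Let $v$ be uniform on the unit sphere. Independently, let $S_0\in\mathbb R^{d\times p}$ have i.i.d. $N(0,1/d)$ entries. Define

$$S=(I-vv^\top)S_0,\qquad B=\tfrac18(SS^\top+\nu^2I),\qquad A=\kappa^{-1}I.\tag{4}$$

The nonzero singular values of $S$ are those of a $(d-1)\times p$ Gaussian matrix. They lie within $1+t$ of $\sqrt{p/d}$ with probability at least $1-2e^{-dt^2/2}$ (Davidson and Szarek, 2001). Taking $t=0.15\gamma$, their squares lie in $[\gamma^2/16,7]$ with probability at least $1-2e^{-\gamma^2d/100}$.

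On this event, $\beta_1=1$ and $\beta_2\le(1+2\,\mathsf{gap})^{-1}\le1-\mathsf{gap}$. So Assumption 1 holds and $X^*$ is parallel to $v$. Since $Bv=v/\kappa$ and $B\succeq I/\kappa$, every unit vector $X$ satisfies

$$\mathrm{ov}(X)\le\langle X,v\rangle^2.\tag{5}$$

The seed and the samples $a_k$ are independent of $(v,S)$, so we fix them. Up to scaling, a *window* of $n$ consecutive samples $b_k$ is the matrix $SG+\nu\Xi$, where $G\in\mathbb R^{p\times n}$ and $\Xi\in\mathbb R^{d\times n}$ are standard Gaussian.

### 3.2 Explored Directions vs. Unexplored Directions

An algorithm can record a few linear combinations of the samples in a window very precisely. The first lemma extends the state to a *label* that names these combinations. Outside them, the likelihood of the label varies slowly.

**Lemma 1.** *Let $F:\mathbb R^{d\times n}\to\{0,1\}^M$ be measurable. Put $L=\lceil\log_2M\rceil+1$ and $\lambda^2=96L^3n/\nu^2$. There is a finite set of labels $\tau$, each carrying a state $s(\tau)$ and a subspace $V(\tau)\subseteq\mathbb R^n$. There are also probabilities $p(\tau\mid Z)$, positive and smooth in $Z\in\mathbb R^{d\times n}$ with bounded gradients. For every $Z$, if $\tau\sim p(\cdot\mid Z)$ and $\Gamma=\nabla_Z\log p(\tau\mid Z)\,P_{V(\tau)}^\perp$, then:*

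- **(a)** *$s(\tau)$ has the law of $F(Z+\nu\Xi)$;*
- **(b)** *$\mathbb E\dim V(\tau)\le M/n$;*
- **(c)** *$\mathbb E\|\Gamma\|_F^2\le\lambda^2M/n$;*
- **(d)** *$\mathbb E\big[\|\Gamma\|^2\mathbf 1\{\|\Gamma\|>2\lambda\}\big]\le\lambda^2/n$.*

Appendix A.1 proves Lemma 1. To apply it, set

$$\mu=M/d^2,\quad n=\lfloor\mu^{1/3}d\rfloor,\quad \ell=\lfloor\mu^{-2/9}\rfloor,\quad T=\lceil8N/d\rceil,\quad q=2T\mu^{1/9}d.$$

For the rest of this section assume

$$T\mu^{1/9}\le1/16.\tag{6}$$

An *epoch* consists of $\lfloor d/(4n)\rfloor$ windows, so it contains between $d/8$ and $d/4$ samples. We pad the algorithm with idle steps until it has $T$ epochs, and let $J$ be the total number of windows. Our choices give

$$\ell\le\min(n,J),\qquad \ell n\le q/2,\qquad J\ell M/n\le q/2,\qquad 2\le q\le d/8.\tag{7}$$

For window $i$, apply Lemma 1 to the map from the window's data to its final state. This map depends on the incoming state $s(\tau_{i-1})$. Draw $\tau_i\sim p_i(\cdot\mid SG_i)$, and let $\Gamma_i$ be the corresponding matrix. By (a), this procedure reproduces the joint law of $(v,S,\hat X)$.

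Next we identify the directions of $\mathbb R^d$ to which the labels are sensitive. For the kernel $p_i$, define

$$\Phi_i(Z)=\frac1{4\lambda^2}\,\mathbb E_{\tau\sim p_i(\cdot\mid Z)}\big[\Gamma\Gamma^\top\mathbf 1\{\|\Gamma\|\le2\lambda\}\big].$$

Then $0\preceq\Phi_i\preceq I$ and $\operatorname{tr}\Phi_i\le M/n$. Draw $\ell$ independent standard Gaussian *probes* $G'_1,\dots,G'_\ell\in\mathbb R^{p\times n}$, which the algorithm never sees. Put

$$\hat\Phi_i=\sum_{j=1}^\ell\Phi_i(SG'_j).$$

The *explored subspace* $Q_t$ is the span of all eigenvectors of $\hat\Phi_i$ with eigenvalue above one, over the windows $i$ of the first $t$ epochs. We set $Q_0=\{0\}$ and add the output $\hat X$ to $Q_T$. By (7), $\dim Q_t\le q$.

**Lemma 2.** *Let $\boldsymbol\Gamma_t=[\Gamma_1,\Gamma_2,\dots]$ collect the windows of the first $t$ epochs. Then*

$$\mathbb E\|P_{Q_t}^\perp\boldsymbol\Gamma_t\|^2\le CTd\,\nu^{-2}\mu^{2/9}\log^4d.$$

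Appendix A.2 proves Lemma 2. The small factor $\mu^{2/9}$ says that the past labels barely react to changes of $S$ in unexplored directions.

### 3.3 Speed of Escape from the Unstable Equilibria

Let $\Psi(a)=2a-a^2$, which is increasing and concave on $[0,1]$. Define $\psi_t=\mathbb E\,\Psi(\|P_{Q_t}v\|^2)$.

**Lemma 3.** *For $1\le t\le T$,*

$$\psi_t\le(1+2\gamma)\psi_{t-1}+CT\nu^{-1}\mu^{1/9}\log^2d.$$

Appendix A.3 proves Lemma 3. All unstable equilibria of (4) lie in $v^\perp$. The lemma shows that $\Theta(d)$ samples amplify the squared distance from this hyperplane by a factor of only $1+O(\sqrt{\mathsf{gap}/\kappa})$, up to a small additive error.

**Remark 1 (CCA).** Given a sample $b$ from (4), draw $y\sim N(0,I)$ and put $x=(b+\kappa^{-1/2}y)/\sqrt2$. The covariance of $x$ has spectrum in $[1/\kappa,1]$, and the squared canonical correlations of $(x,y)$ are $\beta_j/(1+\beta_j)$. The leading correlation is $1/\sqrt2$, its gap is at least $\mathsf{gap}/6$, and its direction is $v$. Thus (3) also holds for streaming CCA.

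## 4 Stochastic Search at the Optimal Rate

Our algorithm keeps the multiplier $Y$ slightly above $\beta_1$. The function $\mathcal L(\cdot,Y)$ is then strongly convex, and the primal update approximately solves a linear system in its Hessian.

Write $\hat A_n,\hat B_n$ for sample covariance matrices of $n$ samples, drawn afresh at each use. Their products with a vector are accumulated without forming any matrix. Let $\mathrm{AGD}(\alpha,k,\mathcal R)$ return $x_k$ from the iteration

$$x_0=y_0=0,\qquad x_{j+1}=y_j+\mathcal R(y_j),\qquad y_{j+1}=x_{j+1}+\frac{1-\sqrt\alpha}{1+\sqrt\alpha}(x_{j+1}-x_j).\tag{8}$$

Fix $\theta\in(0,0.01]$. In this section, $n=\lceil Cd/\theta^2\rceil$ with $C$ large, and $k=\lceil100\log d\rceil$. Given $Y$ and a scale $\delta\le1$, let $n'=\lceil n\delta^{-3/2}\rceil$ and define

$$\begin{aligned}
\mathrm{Inner}(r)&=\mathrm{AGD}\big(1/\kappa,\ \lceil3\sqrt\kappa\rceil,\ y\mapsto r-\hat B_ny\big),\\
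\mathrm{Outer}(r)&=\mathrm{AGD}\big(\delta/6,\ \lceil5\delta^{-1/2}\log(2/\theta)\rceil,\ y\mapsto\tfrac13\mathrm{Inner}(r-(Y\hat B_{n'}-\hat A_{n'})y)\big).
\end{aligned}$$

Start from $Y=2$ and $\delta=1$. Each *stage* sets $X=\mathrm{Inner}(b)$ for a fresh sample $b$, and then performs

$$\begin{aligned}
\text{Primal Update ($k$ times):}\quad&X\leftarrow\delta\cdot\mathrm{Outer}(\hat B_nX),\\
\text{Dual Update (once):}\quad&Y\leftarrow Y-\delta\|X\|^{-1/k}+\tfrac34\delta,\qquad\delta\leftarrow\delta/2.
\end{aligned}$$

The first stage with $\delta\le\mathsf{gap}/2$ returns $X$ after its primal updates.

### 4.1 Convergence Analysis

We maintain the invariant

$$\delta\le Y-\beta_1\le2\delta,\qquad Y\le2,\tag{9}$$

which holds initially. We describe each stage in the coordinates $W=B^{1/2}X$.

**Lemma 4.** *Suppose Assumption 1 and (9) hold. Then $W_0=\hat Pg$ and $W_{j+1}=\hat{\mathcal M}_jW_j$, where $g\sim N(0,I)$ and the random matrices $\hat P,\hat{\mathcal M}_0,\hat{\mathcal M}_1,\dots$ are all independent. Moreover:*

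- **(a)** *$\mathbb E\hat P$ is symmetric with spectrum in $[1/2,3/2]$;*
- **(b)** *$\mathcal M=\mathbb E\hat{\mathcal M}_j$ is symmetric, and $(1-\theta)\mathcal M^*\preceq\mathcal M\preceq(1+\theta)\mathcal M^*$ for $\mathcal M^*=\delta(YI-\tilde A)^{-1}$;*
- **(c)** *for each fixed $w$, the covariances of $\hat Pw$ and $\hat{\mathcal M}_jw$ are at most $\frac{\theta^2}{16d}\|w\|^2I$.*

Appendix B.1 proves Lemma 4. By (c), the error of each solve is spread over all directions. Constant relative accuracy is therefore enough, even when the overlap is of order $1/d$. This is why only one logarithm appears below.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $\theta$, $C_\epsilon$ and $d_\epsilon$ with the following property. Suppose Assumption 1 holds, $d\ge d_\epsilon$ and $\max(\kappa,1/\mathsf{gap})\le d$. With probability at least $1-\epsilon$, the algorithm returns $\hat X$ with $\mathrm{ov}(\hat X)\ge1-\epsilon$. It uses*

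$$N\le C_\epsilon\,d\log d\,\Big(\sqrt{\kappa/\mathsf{gap}}+\mathsf{gap}^{-2}\Big)$$

*samples and stores $O(d)$ numbers. In the model of Definition 1, $C_\epsilon d\sqrt{\kappa/\mathsf{gap}}\,\log^2d$ bits suffice.*

Appendix B.2 proves Theorem 2. Let $N^*(M)$ be the least $N$ for which some $M$-bit algorithm attains $\mathbb E\,\mathrm{ov}(\hat X)\ge0.9$ on every pair satisfying Assumption 1.

**Corollary 1.** *Fix $s\in(0,1/2)$. Suppose $d$ is sufficiently large, $d^{1+s}\le M\le d^{2-s}$ and $\max(128,\mathsf{gap}^{-3})\le\kappa\le d^{s/20}$. Then*

$$c\,s\cdot d\sqrt{\kappa/\mathsf{gap}}\,\log d\ \le\ N^*(M)\ \le\ C\,d\sqrt{\kappa/\mathsf{gap}}\,\log d.$$

*With fewer samples than the lower bound, the worst-case expected overlap is at most $d^{-s/100}$.*

*Proof.* We have $\kappa^{3/2}/\mathsf{gap}\le\kappa^{11/6}$, so the factor before the exponential in (3) is at most $d^{-s/60}$ for large $d$. Taking $c$ small gives the lower bound and the last claim. The upper bound follows from Theorem 2, because $\mathsf{gap}^{-2}\le\sqrt{\kappa/\mathsf{gap}}$ and the memory used is below $d^{1+s}$. ∎

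### 4.2 Does Noncommutativity Cost Samples?

Chen et al. (2018) suspect that their commutativity assumption comes only from their analysis. Corollary 1 settles the corresponding question for the problem itself. The hard pairs (4) commute, while Theorem 2 covers all pairs. In the range of the corollary, noncommutativity changes the optimal sample complexity by at most a constant factor. The same is true of having to learn $A$ and $\beta_1$, since both are known in (4).

## 5 Discussion

We close with the origin of our tools and the limits of our results.

- Tracking the projection of a planted vector on the span of the queries is due to Simchowitz et al. (2018). Wishart instances for the smallest eigenvalue appear in Braverman et al. (2020). A stream has no queries, so Lemmas 1 and 2 construct a substitute for them.
- Bounding the Fisher information of a message by its length follows Barnes, Han and Özgür (2020). Naming the exceptional directions is inspired by the density-restoring partitions of Göös, Pitassi and Watson (2017). Here the names themselves leak information, which we control by adding the noise in layers.
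- The algorithm builds on shift-and-invert iterations (Garber et al., 2016; Allen-Zhu and Li, 2017; Gao et al., 2019) and the noisy power method (Hardt and Price, 2014). Jain et al. (2018) showed that acceleration tolerates sampling noise in least squares.
- We treat one eigenvector and a fixed accuracy. For $\kappa<\mathsf{gap}^{-3}$, our two bounds do not match. The exponents $1/9$ and $s/20$ are not optimized. We make no claim about the noiseless regression conjecture of Sharan et al. (2019).

## Appendix A Proofs for the Lower Bound

### A.1 Proof of Lemma 1

**Layers.** Put $\sigma^2=\nu^2/L$. Let $Z^0=Z$ and $Z^j=Z^{j-1}+\sigma\Xi^j$ for $j=1,\dots,L$, with independent standard Gaussian $\Xi^j$. We define $\tau=(\tau^1,\dots,\tau^L)$ backwards, starting from $\tau^L=F(Z^L)$. Each $\tau^j$ will be a finite-valued function of $(Z^j,\tau^{>j})$, given by a rule that does not depend on $Z$. Setting $s(\tau)=\tau^L$ gives (a).

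Let $p^j(\tau^{>j}\mid z)=\mathbb P(\tau^{>j}\mid Z^j=z)$, with $p^L=1$, and take $p=p^0$. For $j<L$, $p^j$ is the convolution of a $[0,1]$-valued function with a Gaussian density of variance $\sigma^2$. Discard the labels for which it vanishes identically. For the remaining labels it is positive and smooth, has bounded gradient, and satisfies $\nabla^2\log p^j\succeq-\sigma^{-2}I$.

Define

$$\Gamma^j=\nabla\log p^j(\tau^{>j}\mid Z^j),\qquad R^j=\Xi^j/\sigma-\Gamma^j,\qquad D^j=\mathbb E[R^j\mid Z^{j-1},\tau^{\ge j}].$$

Differentiating the Gaussian density gives

$$\Gamma^{j-1}=\mathbb E[\Xi^j/\sigma\mid Z^{j-1},\tau^{\ge j}]=D^j+\mathbb E[\Gamma^j\mid Z^{j-1},\tau^{\ge j}].\tag{10}$$

**Names.** For $j\ge2$, let $\tau^{j-1}$ be the following list of orthonormal vectors in $\mathbb R^n$. Begin with the empty list. Take a fixed $1/2$-net, of size at most $5^n$, of the unit sphere orthogonal to the current list. Append the first net point $e$ with $\|D^je\|\ge\lambda/(2L)$, and repeat until there is none.

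At termination, $D^j$ has norm at most $\lambda/L$ on the orthogonal complement of the list. By orthonormality, the length $k_{j-1}$ of the list satisfies

$$k_{j-1}\le4L^2\|D^j\|_F^2/\lambda^2=\sigma^2\|D^j\|_F^2/(24n).\tag{11}$$

Let $V(\tau)$ be the span of all the lists.

**Entropy.** Let $h_j$ be the entropy of $\tau^j$. Given $(Z^{j-1},\tau^{>j})$, the matrix $Z^j$ has density

$$\pi(z)\propto e^{-\|z-Z^{j-1}\|_F^2/(2\sigma^2)}\,p^j(\tau^{>j}\mid z).$$

Here $-\nabla\log\pi(Z^j)=R^j$ and $\nabla^2\log\pi\succeq-2\sigma^{-2}I$. Therefore, for every matrix $U$,

$$\pi(z-U)\ge\pi(z)\exp\big(-\langle U,\nabla\log\pi(z)\rangle-\|U\|_F^2/\sigma^2\big).$$

Integrating over $z$ gives $\mathbb E_\pi e^{\langle U,R^j\rangle}\le e^{\|U\|_F^2/\sigma^2}$.

Consider a value of $\tau^j$ with conditional probability $\varrho$. Jensen's inequality on this event gives $\langle U,D^j\rangle\le\|U\|_F^2/\sigma^2+\log(1/\varrho)$. Choose $U=\sigma^2D^j/2$ and average. Since conditioning reduces entropy,

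$$\mathbb E\|D^j\|_F^2\le4h_j/\sigma^2.\tag{12}$$

By (11) and (12), $\mathbb Ek_{j-1}\le h_j/(6n)$. Give a list of length $k$ the weight $2^{-k-1}5^{-nk}$. These weights sum to at most one, so Gibbs' inequality yields

$$h_{j-1}\le\log2+3n\,\mathbb Ek_{j-1}\le\log2+h_j/2.$$

Since $h_L\le M$, we get $h_j\le2+2^{j-L}M$. Hence $h_1\le3$ and $\sum_jh_j\le2L+2M\le4M$. Summing the bounds on $\mathbb Ek_{j-1}$ proves (b).

**Gradient.** The variables $(Z^0,\dots,Z^{j-1},\tau^{\ge j})$ determine all of $\tau$. By the Markov property, the conditioning in (10) may therefore be replaced by conditioning on $(Z^0,\dots,Z^{j-1},\tau)$. These $\sigma$-fields increase with $j$, and $\Gamma^L=0$. Unrolling (10) gives

$$\Gamma^0=D^1+\sum_{j=2}^L\mathbb E[D^j\mid\tau].$$

By (12), $\mathbb E\|\Gamma^0\|_F^2\le16LM/\sigma^2\le\lambda^2M/n$, which proves (c).

Since $V(\tau)$ is a function of $\tau$, the same identity gives $\|\Gamma\|\le\|D^1\|_F+\lambda$. If $\|\Gamma\|>2\lambda$, then $\|\Gamma\|\le2\|D^1\|_F$. Finally, $4\,\mathbb E\|D^1\|_F^2\le48/\sigma^2\le\lambda^2/n$, which proves (d). ∎

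### A.2 Proof of Lemma 2

We use two facts from Tropp (2012, Corollary 3.3 and Lemma 5.8). For a fixed symmetric $H$ and a random symmetric $U$,

$$\mathbb E\operatorname{tr}e^{H+U}\le\operatorname{tr}e^{H+\log\mathbb Ee^U}.$$

If $0\preceq U\preceq I$, then $\log\mathbb Ee^{xU}\preceq(e^x-1)\mathbb EU$ for all real $x$. Applied successively to an adapted sequence $0\preceq U_i\preceq I$ with conditional means $\bar U_i$, they give

$$\mathbb E\operatorname{tr}\exp\Big(x\sum_iU_i-(e^x-1)\sum_i\bar U_i\Big)\le d.\tag{13}$$

In particular, the positive part of the largest eigenvalue of the exponent has mean at most $\log(2d)$.

Take $U_i=\Gamma_i\Gamma_i^\top\mathbf 1\{\|\Gamma_i\|\le2\lambda\}/(4\lambda^2)$. Given $S$ and the earlier windows, its mean is $\bar\Phi_i=\mathbb E_G\Phi_i(SG)$. By (13) with $x=1$,

$$\sum_iU_i\preceq2\sum_i\bar\Phi_i+\zeta_0I,\qquad\zeta_0\ge0,\quad\mathbb E\zeta_0\le\log(2d).$$

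The probes are independent of $S$ and of the labels. So (13) with $x=-1$, applied conditionally to the $\ell$ terms of $\hat\Phi_i$, gives

$$\ell\,\bar\Phi_i\preceq2\hat\Phi_i+2\zeta_iI,\qquad\zeta_i\ge0,\quad\mathbb E\zeta_i\le\log(2d).$$

By construction, $\|P_{Q_t}^\perp\hat\Phi_iP_{Q_t}^\perp\|\le1$. Therefore

$$\Big\|P_{Q_t}^\perp\sum_iU_i\,P_{Q_t}^\perp\Big\|\le\zeta_0+\frac4\ell\sum_i(1+\zeta_i).$$

We restore the truncated terms by Lemma 1(d) and use $\ell\le\min(n,J)$:

$$\mathbb E\|P_{Q_t}^\perp\boldsymbol\Gamma_t\|^2\le C\lambda^2\Big[\Big(1+\frac J\ell\Big)\log d+\frac Jn\Big]\le\frac{C\lambda^2J\log d}{\ell}.$$

The claim follows from $Jn\le Td$ and $L\le C\log d$. ∎

### A.3 Proof of Lemma 3

Write $Q=Q_{t-1}$ and $Q'=Q_t$. Throughout, $i$ ranges over the windows of the first $t-1$ epochs.

**Step 1: Revealing one epoch.** Let $\mathcal F$ be generated by:

- the matrices $G$ of all windows, and the probes;
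- the labels $\tau_i$;
- the independent random numbers used to draw the labels of epoch $t$.

Given $\mathcal F$, the law of $(v,S)$ is its prior reweighted by

$$f(S)=\prod_ip_i(\tau_i\mid SG_i).$$

Let $K\subseteq\mathbb R^p$ be spanned by the columns of the probes, the columns of the matrices $G$ of epoch $t$, and the subspaces $G_iV(\tau_i)$. Then $K$ is $\mathcal F$-measurable. Moreover, *both $Q$ and $Q'$ are determined by $\mathcal F$ and $SP_K$*.

Let $k=\dim K$. An epoch has at most $d/4$ samples, so Lemma 1(b), (7) and Markov's inequality give $\mathbb P(k>d/2)\le4q/d$. Steps 2–5 take place on the event $k\le d/2$.

**Step 2: The posterior of $v$.** Fix $\mathcal F$, and first consider the prior without the weight $f$. By rotation invariance, given $SP_K$, the vector $v$ is uniform on the unit sphere of $\mathcal N=(SK)^\perp$. This space has dimension $d-k$. Put

$$u=P_Qv,\qquad\tilde v=v-u,\qquad a=\|u\|^2,\qquad r=\|\tilde v\|^2=1-a.$$

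Almost surely $r>0$. Draw a fresh $h\sim N(0,P_K^\perp/d)$ and define

$$\tilde S=(I-\tilde v\tilde v^\top/r)\,SP_K^\perp+\tilde vh^\top/\sqrt r.$$

Given $(v,SP_K)$, the $p-k$ columns of $\tilde S$ in an orthonormal basis of $K^\perp$ are i.i.d. $N(0,(I-uu^\top)/d)$. Since $v^\top S=0$ and $v^\top\tilde v=r$, we recover $S$ as

$$S=S(v):=SP_K+(I-\tilde vv^\top/r)\tilde S.\tag{14}$$

Now restore the weight $f$. We have $\det(I-uu^\top)=r$ and $(I-uu^\top)^{-1}=I+uu^\top/r$. By Bayes' rule, given $(\mathcal F,SP_K,\tilde S)$, the vector $v$ has density

$$\pi(v)\propto r^{-(p-k)/2}\exp\Big(-\frac{d\,\|\tilde S^\top u\|^2}{2r}\Big)f(S(v))\tag{15}$$

on the unit sphere of $\mathcal N$.

Almost surely $\tilde S^\top$ is injective on $Q$, so the exponential factor vanishes to infinite order at $r=0$. Also, $f$ and its gradient are bounded. Thus $\pi$ is $C^1$ on the whole sphere. For every smooth tangent field $E$, the divergence theorem gives

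$$\mathbb E_\pi[\operatorname{div}E+\partial_E\log\pi]=0.\tag{16}$$

**Step 3: The labels have little influence.** Let $E$ be a tangent vector with $\|E\|\le1$. The derivative of $\tilde v/r$ along $E$ has norm at most $1/r$, and $\|\tilde v/r\|\le1/r$. By (14), $\partial_ES$ has nuclear norm at most $2\|\tilde S\|/r$.

The range of $\partial_ES$ lies in $Q^\perp$, and $\partial_ES$ vanishes on $K\supseteq G_iV(\tau_i)$. Hence

$$\partial_E\log f=\Big\langle P_Q^\perp\sum_i\Gamma_iG_i^\top,\ \partial_ES\Big\rangle.$$

It follows that

$$r\,|\partial_E\log f|\le\Lambda:=2\,\|P_Q^\perp\boldsymbol\Gamma_{t-1}\|\cdot\|[G_1,\dots,G_J]\|\cdot\|\tilde S\|.\tag{17}$$

We have $\mathbb E\|[G_1,\dots,G_J]\|^4\le C(Td)^2$, and $\|\tilde S\|\le\|S\|+\|h\|$ has bounded fourth moment. Lemma 2 and Hölder's inequality give

$$\mathbb E[\Lambda\,\mathbf 1\{k\le d/2\}]\le CTd\,\nu^{-1}\mu^{1/9}\log^2d.\tag{18}$$

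**Step 4: Two vector fields.** Split $\mathcal N$ orthogonally into $\mathcal N_1=P_{\mathcal N}Q$ and $\mathcal N_2=\mathcal N\cap Q^\perp$, and write $v=x+y$ accordingly. Let $\mathcal N_3=P_{\mathcal N_2}Q'$, and put

$$a'=\|x\|^2,\qquad b=\|P_{\mathcal N_3}y\|^2.$$

Then $\dim\mathcal N_1,\dim\mathcal N_3\le q$ and $\dim\mathcal N_2\ge d/4$. Since $u=P_Qx$, we have $a\le a'$. Since $P_{\mathcal N}Q'\subseteq\mathcal N_1\oplus\mathcal N_3$,

$$\|P_{Q'}v\|^2\le a'+b\le1.\tag{19}$$

The first field is $E_1=x-a'v$. It satisfies $\|E_1\|\le1$ and

$$\operatorname{div}E_1=\dim\mathcal N_1-(d-k)a',\qquad\partial_{E_1}u=(1-a')u.$$

So along $E_1$, the quantity $r$ does not increase and $\|\tilde S^\top u\|^2/r$ does not decrease. Furthermore,

$$\partial_{E_1}\log r^{-(p-k)/2}=(p-k)\frac{a(1-a')}r=(p-k)\Big(a'-\frac{a'-a}r\Big).$$

Apply (16) to $r^2E_1$, drop the two nonpositive terms, and use (17) and $r\le1$:

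$$(p-k)\,\mathbb E_\pi[r(a'-a)]\le(p-d)\,\mathbb E_\pi[ra']+q+\mathbb E_\pi\Lambda.$$

Subtracting $(p-d)\mathbb E_\pi[r(a'-a)]$ from both sides gives

$$(d-k)\,\mathbb E_\pi[r(a'-a)]\le\gamma d\,\mathbb E_\pi[ra]+q+\mathbb E_\pi\Lambda.\tag{20}$$

The second field is $E_2=\|y\|^2P_{\mathcal N_3}y-by$. It satisfies $\|E_2\|\le1$ and preserves $x$ and $\|y\|$, hence also $u$ and $r$. Its divergence is $\|y\|^2\dim\mathcal N_3-b\dim\mathcal N_2$. Applying (16) to $rE_2$ gives

$$\tfrac d4\,\mathbb E_\pi[rb]\le q+\mathbb E_\pi\Lambda.\tag{21}$$

**Step 5: Conclusion.** Since $\Psi'(a)=2r$, concavity and (19) give

$$\Psi(\|P_{Q'}v\|^2)\le\Psi(a)+2r(a'-a)+2rb.$$

We insert (20) and (21), and use $d-k\ge d/2$ and $2ra\le\Psi(a)$:

$$\mathbb E_\pi\Psi(\|P_{Q'}v\|^2)\le(1+2\gamma)\,\mathbb E_\pi\Psi(a)+\frac{12}d(q+\mathbb E_\pi\Lambda).$$

Average over the conditioning and apply (18). The event $k>d/2$ adds at most $4q/d$. Since $q/d=2T\mu^{1/9}$, the lemma follows. ∎

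### A.4 Proof of Theorem 1

Normalize $\hat X$ to unit length. We have $\psi_0=0$, $\hat X\in Q_T$ and $a\le\Psi(a)$. Under (6), Lemma 3 therefore gives

$$\mathbb E\langle\hat X,v\rangle^2\le CT^2e^{2\gamma T}\nu^{-1}\mu^{1/9}\log^2d.\tag{22}$$

If (6) fails, (22) holds trivially for large $C$. The bound holds for every value of the seed and the samples $a_k$, so it also holds on average.

We may assume $\kappa/\mathsf{gap}\le d$, since otherwise the right side of (3) exceeds one. Then

$$16\sqrt{\mathsf{gap}/\kappa}\le\gamma\le17\sqrt{\mathsf{gap}/\kappa},$$

and the event of Section 3.1 has probability at least $1/2$. Using $T^2\le2\gamma^{-2}e^{\gamma T}$ and $T\le8N/d+1$, we bound (22) by the right side of (3).

Conditioning on the event of Section 3.1 at most doubles the expectation. By (5), some pair in that event satisfies (3). ∎

## Appendix B Proofs for the Convergence of the Algorithm

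### B.1 Proof of Lemma 4

**The accelerated iteration with noise.** Consider (8) with $\mathcal R(y_j)=r-Hy_j+\xi_j$, where $\alpha I\preceq H\preceq I$ and the $\xi_j$ are martingale differences.

For a $1$-smooth, $\alpha$-strongly convex function $\phi$, the noiseless iteration satisfies (Nesterov, 2004, Section 2.2.1)

$$\phi(x_j)-\phi^*\le(1-\sqrt\alpha)^j\big(\phi(x_0)-\phi^*+\tfrac\alpha2\|x_0-x^*\|^2\big).$$

The means follow the noiseless iteration. Applying this bound in each eigendirection of $H$ gives polynomials $\chi_j$ such that

$$\mathbb Ex_j=(I-\chi_j(H))H^{-1}r,\qquad|\chi_j|\le\sqrt2\,e^{-j\sqrt\alpha/2}\ \text{ on }[\alpha,1].\tag{23}$$

In particular, each eigencoordinate of $\mathbb Ey_j$ is at most $8$ times that of $H^{-1}r$ in absolute value.

Let $\rho=(1-\sqrt\alpha)/(1+\sqrt\alpha)$. For an eigenvalue $h$, the centered iterates satisfy $e_{j+1}=c_1e_j-c_2e_{j-1}+\xi_j$, with $c_1=(1-h)(1+\rho)$ and $c_2=(1-h)\rho$. This recursion is stable. By the Yule–Walker equations, the squares of its impulse response sum to

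$$\frac{1+c_2}{(1-c_2)(1+c_2-c_1)(1+c_2+c_1)}\le\frac1{h\max(h,\sqrt\alpha)}.$$

Here we used $1+c_2-c_1=h$ and $1-c_2\ge\max(h,\sqrt\alpha)$.

Suppose $\operatorname{Cov}(\xi_i)\preceq\sigma^2\Sigma$ for all $i<j$, where $\Sigma$ commutes with $H$. Since martingale differences are uncorrelated,

$$\operatorname{Cov}(x_j),\ \operatorname{Cov}(y_j)\ \preceq\ 9\sigma^2\,\Sigma H^{-1}\max(H,\sqrt\alpha)^{-1},\tag{24}$$

where the maximum acts on eigenvalues.

Finally, the Gaussian fourth moment formula and $A\preceq B$ give, for fixed $y$,

$$\operatorname{Cov}(\hat A_ny),\ \operatorname{Cov}(\hat B_ny)\ \preceq\ \tfrac2n\|y\|_B^2\,B.\tag{25}$$

**The inner solve.** Here $H=\Sigma=B$. By (23)–(25),

$$\mathbb E\|y_j\|_B^2\le64\|r\|_{B^{-1}}^2+\frac{18d}n\max_{i<j}\mathbb E\|y_i\|_B^2.$$

As $n\ge36d$, induction gives $\mathbb E\|y_j\|_B^2\le128\|r\|_{B^{-1}}^2$. Therefore, for a symmetric matrix $R$,

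$$\mathbb E\,\mathrm{Inner}(r)=Rr,\qquad\tfrac12B^{-1}\preceq R\preceq\tfrac32B^{-1},\qquad\operatorname{Cov}(\mathrm{Inner}(r))\preceq\tfrac Cn\|r\|_{B^{-1}}^2B^{-1}.\tag{26}$$

**The outer solve.** Change variables to $\tilde y=R^{-1/2}y$ and $\tilde r=R^{1/2}r/3$. The mean residual becomes $\tilde r-H\tilde y$, with

$$H=\tfrac13R^{1/2}(YB-A)R^{1/2}.$$

By (9) and (26), the spectrum of $H$ lies in $[\delta/6,1]$. By (25), (26) and $n\ge d$,

$$\|\operatorname{Cov}(\xi_j)\|\le C\Big(\frac{\mathbb E\|\tilde r-H\tilde y_j\|^2}n+\frac{\mathbb E\|\tilde y_j\|^2}{n'}\Big).$$

Let $\sigma_j^2=\max_{i<j}\|\operatorname{Cov}(\xi_i)\|$, with $\sigma_0=0$. From (23) and (24) with $\Sigma=I$,

$$\mathbb E\|\tilde r-H\tilde y_j\|^2\le C(\|\tilde r\|^2+d\sigma_j^2),\qquad\mathbb E\|\tilde y_j\|^2\le C(\delta^{-2}\|\tilde r\|^2+\delta^{-3/2}d\sigma_j^2).$$

Since $n'\ge n\delta^{-3/2}$, it follows that

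$$\|\operatorname{Cov}(\xi_j)\|\le\frac Cn\big(\delta^{-1/2}\|\tilde r\|^2+d\sigma_j^2\big).$$

As $n/d$ is large, induction gives $\sigma_j^2\le C\|\tilde r\|^2/(n\sqrt\delta)$. We apply (23) and (24) once more and return to the original variables. Then $\mathbb E\,\mathrm{Outer}(r)=R'r$ for a symmetric $R'$, and

$$(1-\theta)(YB-A)^{-1}\preceq R'\preceq(1+\theta)(YB-A)^{-1},\qquad\operatorname{Cov}(\mathrm{Outer}(r))\preceq\frac{C\|r\|_{B^{-1}}^2}{n\delta^2}B^{-1}.\tag{27}$$

**Conclusion.** Given their samples, both solvers are linear maps. This gives the stated representation, with $g=B^{-1/2}b$, $\mathbb E\hat P=B^{1/2}RB^{1/2}$ and $\mathcal M=\delta B^{1/2}R'B^{1/2}$. Parts (a) and (b) follow from (26) and (27).

By (25)–(27) and the law of total covariance, the covariances in (c) are at most $C\|w\|^2I/n$. Our choice of $n$ gives (c). ∎

### B.2 Proof of Theorem 2

Consider a stage in which (9) holds. Let $m=\|\mathcal M\|$, with a corresponding unit eigenvector $e$. By Lemma 4(b), $m$ is within a factor $1\pm\theta$ of $\delta/(Y-\beta_1)$, so $m\ge1/4$. The rescaled iterates $z_j=W_j/m^j$ satisfy

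$$z_{j+1}=(\mathcal M/m)z_j+\xi_j,\qquad\mathbb E[\xi_j\mid\text{past}]=0,\qquad\operatorname{Cov}(\xi_j\mid\text{past})\preceq\frac{\theta^2}d\|z_j\|^2I.\tag{28}$$

**The dual update preserves (9).** Write $z_k=Ug$, where the random matrix $U$ is independent of $g$. For a fixed input $g$ and $j\le k$, Lemma 4 and (28) give

$$\mathbb E\|z_j\|^2\le3(1+\theta^2)^j\|g\|^2\le3d^{1/4}\|g\|^2.$$

For the input $g=e$, the variable $e^\top Ue$ has mean at least $1/2$. Its variance is at most $\theta^2(1+3kd^{1/4})/d\le d^{-1/2}$. Chebyshev's inequality gives $\|U\|\ge1/4$ with probability at least $1-Cd^{-1/2}$.

For Gaussian $g$, we have $\|Ug\|\ge d^{-1/2}\|U\|$ except with probability $d^{-1/2}$. Combining this with Markov's inequality,

$$d^{-1}\le\|z_k\|\le d$$

with probability at least $1-Cd^{-1/2}$.

Also $\|W_k\|\le\|X\|\le\sqrt d\,\|W_k\|$, and $k\ge100\log d$. So $\delta\|X\|^{-1/k}$ is within $3\%$ of $Y-\beta_1$. The new value of $Y-\beta_1$ lies in $[0.69\delta,0.81\delta]$, and (9) holds at scale $\delta/2$. There are $O(\log d)$ stages, so all dual updates succeed with probability $1-o(1)$.

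**The last stage.** Now $\delta\le\mathsf{gap}/2$, so the second eigenvalue of $\mathcal M^*$ is at most half the first. By Lemma 4(b), the second eigenvalue of $\mathcal M$ is at most $0.6m$. Moreover, $e^\top\mathcal M^*e\ge(1-2\theta)\|\mathcal M^*\|$, which implies

$$\langle e,B^{1/2}X^*\rangle^2\ge1-4\theta.\tag{29}$$

Let $u_j=\mathbb E\langle z_j,e\rangle^2$ and $o_j=\mathbb E\|z_j\|^2-u_j$. Then $u_0\le3$ and $o_0\le3d$. By (28),

$$u_{j+1}\le u_j+\frac{\theta^2}d(u_j+o_j),\qquad o_{j+1}\le\frac12o_j+\theta^2u_j.$$

For $j\le k\le d$, induction gives $u_j\le4$ and $o_j\le3d\,2^{-j}+8\theta^2$. In particular, $o_k\le9\theta^2$ for large $d$.

The variable $\langle z_k,e\rangle$ equals $\langle(\mathbb E\hat P)g,e\rangle$ plus an error. The first term is Gaussian with variance at least $1/4$. The error has second moment at most

$$\theta^2+\frac{\theta^2}d\sum_{j<k}(u_j+o_j)\le12\theta^2.$$

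Hence, with probability at least $1-C\sqrt\theta$, the Gaussian term exceeds $2\sqrt\theta$ in absolute value, while the error and the component of $z_k$ orthogonal to $e$ both have size at most $\theta^{3/4}$. Together with (29), this gives $\mathrm{ov}(\hat X)\ge1-C\sqrt\theta$. It remains to choose $\theta$ small in terms of $\epsilon$.

**Samples and memory.** A stage at scale $\delta$ uses at most

$$C_\epsilon\,k\,\delta^{-1/2}(n\sqrt\kappa+n')\le C_\epsilon\,d\log d\,\big(\sqrt{\kappa/\delta}+\delta^{-2}\big)$$

samples. The scales decrease geometrically and stay above $\mathsf{gap}/4$, so their sum gives the claimed bound. Only a constant number of vectors is stored at any time.

For the bit count, a stage consists of $D\le C_\epsilon\sqrt{\kappa/\mathsf{gap}}\,\log d$ batch products and linear combinations. With probability $1-o(1)$, all samples have norm at most $d$. Each operation is then a linear map of norm $d^{O(1)}$, accumulated in $d^{O(1)}$ steps.

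Fixed-point arithmetic with $O(D\log d)$ bits per entry therefore reproduces the stage's output up to any prescribed inverse power of $d$. The exact output has norm at least $m^k/d=d^{-O(1)}$ on the event used above, so the relative error is negligible. The slack in the dual update also allows $Y$ to be rounded to $O(\log d)$ bits. In total, $O(dD\log d)$ bits suffice. ∎
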